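# System Identification in $L^p(K)$ with RBF Neural Networks of One Prescribed Width

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which activation functions allow RBF neural networks to approximate nonlinear operators from $L^{p_1}(K_1)$ to $L^{p_2}(K_2)$ when all neurons acting on the input share one width, fixed in advance. The operator theorem of Nan and Long survives this restriction, extends to discontinuous activations, and has a converse. For neurons $g(\lambda\|u-v\|_p)$, which use the $L^p$ distance itself, uniform approximation on all compact sets holds exactly when $g$ is not a polynomial in $t^p$. For bounded $g$ we also remove the compactness of the input set and the continuity of the operator, the error being measured in the mean. The only exceptions are then the constants if $p\ne2$, and the even entire functions of exponential type if $p=2$.

**Keywords** RBF neural networks; system identification; prescribed width; nonlinear operators; potentials of measures.

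**MR Subject Classification** 41A65; 41A30; 92B20

## 1. Introduction

Which activation functions enable an RBF neural network to identify every nonlinear system, and which of its parameters really have to be adjusted? Following Chen and Chen [1] and Jiang [2], Nan and Long [3, Theorem 3.3] proved that a continuous operator from a compact set $V\subset L^{p_1}(K_1)$ to $L^{p_2}(K_2)$ is a uniform limit of networks
$$\sum_{i,k}c_{ik}\,g_1(\lambda_{ik}|S_iu-\theta_{ik}|)\,g_2(\eta_i|y-b_i|).$$
Here $S_iu$ is a vector of local averages of $u$, $|\cdot|$ is the Euclidean norm, $g_1$ is continuous, and neither $g_1$ nor $g_2$ is an even polynomial. The width parameters $\lambda_{ik}$ vary freely, as they do in the finite-dimensional theorems [4–6] and in the recent operator networks [7]. The extensions to locally convex input spaces [8] and to approximation in the mean [9, 10] use neurons built on adjustable linear maps.

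For a fixed width on a function space, the closest results known to us treat special activations. Christmann and Steinwart [11] settled the Gaussian on compact subsets of Hilbert space. Ziegel, Ginsbourger and Dümbgen [12] proved uniqueness theorems for measures, which are the duals of density theorems. Their kernels include $\varphi(\|u-v\|^2)$ on Hilbert space and $\varphi(\|u-v\|_p)$ for $1<p\le2$, where $\varphi$ is a nonconstant Laplace transform of a finite positive measure. Linde [13] and Gorin and Koldobskii [14] treated the powers $\|u-v\|_p^s$, $s>0$, for which uniqueness holds when $s/p$ is not an integer.

We give necessary and sufficient conditions, with no assumption of positive definiteness or homogeneity. Theorem 3.3 improves the theorem of Nan and Long in three ways.

1) All the $\lambda_{ik}$ may equal one prescribed number, $g_1$ may have jumps, and the two non-polynomial conditions are necessary.

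2) The sampled Euclidean distance may be replaced by the distance of $L^{p_1}(K_1)$. We find the exact condition on $g_1$ for every $1\le p_1<\infty$.

3) For these networks and bounded $g_1$, we find the exact condition for approximating measurable operators in the mean, under arbitrary input distributions.

Several of our tools are classical. The duality argument is Cybenko's [15], and smoothing followed by differentiation in the parameters comes from [16]. Adding a constant to a distance power by moving the centre in a new direction is familiar from the study of potentials [13, 14]. The oscillating centres of Lemma 2.3 are the usual device behind Lyapunov's convexity theorem. Commuting two convolutions, as in Lemma 2.6, is standard for mean-periodic functions [17].

Section 2 contains the lemmas. Section 3 treats functionals first and then operators.

## 2. Lemmas

Throughout, $1\le p<\infty$, $K$ is a compact subset of a Euclidean space with Lebesgue measure $m(K)>0$, and $L^p(K)$ is the real space with norm $\|\cdot\|_p$. A *measure* is a finite signed Borel measure.

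A function $g:[0,\infty)\to\mathbb R$ is *admissible* if it is locally bounded, has at most countably many discontinuities, and is continuous from at least one side at each point. Continuous functions and $1_{[0,1]}$ are examples. An admissible function is Borel and locally Riemann integrable. If it equals a continuous function almost everywhere, it does so everywhere.

**Lemma 2.1** ([19, Theorem 3.4.5]) *Let $\mathcal A$ be an algebra of bounded continuous real functions on a complete separable metric space. If $\mathcal A$ contains the constants and separates points, then every finite real or complex Borel measure annihilating $\mathcal A$ is zero.*

**Lemma 2.2** ([4]) *Let $K\subset\mathbb R^d$ and $\sigma(y)=g(|y|)\in L^p_{\rm loc}(\mathbb R^d)$. If $g$ is not almost everywhere equal to an even polynomial, the functions $g(\eta|y-b|)$, $\eta>0$, $b\in\mathbb R^d$, span a dense subspace of $L^p(K)$.*

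**Proof** We include the short argument. Suppose a nonzero $h\in L^{p'}(K)$ satisfies $\int_K h(y)\sigma(\eta y+a)\,dy=0$ for all $\eta>0$ and all $a$. Choose $k$ with $Q(\xi)=\int_K h(y)(y\cdot\xi)^k dy\not\equiv0$. Mollifying in $a$ and differentiating $k$ times at $\eta=0$ gives $Q(\partial)\sigma=0$ in distributions. Since $\sigma$ is radial, averaging $Q^2$ over the orthogonal group gives $\Delta^k\sigma=0$. Thus $\sigma$ agrees almost everywhere with a radial real analytic function. Its Taylor series at $0$ terminates, because $\Delta|y|^{2j}=2j(2j+d-2)|y|^{2j-2}$. This contradicts the hypothesis. □

In a metric space $(X,d)$ write $\phi_v(u)=d(u,v)^p$. For $V\subset X$, let $\mathcal M(V)$ be the convex set of all finite mixtures
$$\phi=\sum_i t_i\phi_{v_i}+b,\qquad v_i\in V,\quad t_i\ge0,\quad \sum_i t_i=1,\quad b\ge0. \tag{1}$$
A function is *attainable on $V$* if it is a uniform limit on $V$ of single functions $\phi_v$, $v\in X$.

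**Lemma 2.3** *If $X=L^p(K)$, every member of $\mathcal M(X)$ is attainable on every compact set.*

**Proof** Let $\phi$ be as in (1). Divide the intersection of $K$ with each dyadic cube of side $2^{-l}$ into parts whose measures have the proportions $t_i$. Let $E_{l,i}$ be the union of the $i$-th parts. Then $\int_{E_{l,i}}h\to t_i\int_Kh$ for continuous $h$, and hence for all $h\in L^1(K)$. So $w_l=\sum_i1_{E_{l,i}}v_i$ satisfies
$$\|u-w_l\|_p^p\to\sum_it_i\|u-v_i\|_p^p\qquad(u\in X).$$

Choose $B_l\subset K$ with $0<m(B_l)\to0$. Let $z_l=(b/m(B_l))^{1/p}$ on $B_l$ and $z_l=w_l$ elsewhere. The $L^p(B_l)$ norms of $u$ and of each $v_i$ tend to zero, so $\|u-z_l\|_p^p\to\phi(u)$. The functions $u\mapsto\|u-z_l\|_p$ are 1-Lipschitz, so the convergence is uniform on compact sets. □

For admissible $G$ and $\rho\in C_c^\infty(0,\infty)$, put
$$G_\rho(t)=\int_0^\infty G(t+s)\rho(s)\,ds.$$
This function is smooth on $[0,\infty)$. If $G$ is bounded, so are $G_\rho$ and each of its derivatives. If $G_\rho^{(q)}(0)=0$ for one fixed $q$ and all $\rho$, then $G^{(q)}=0$ in distributions, so $G$ is a polynomial of degree less than $q$. Degree less than $0$ means the zero polynomial.

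For compact $V\subset X$, let $Y(G,V)$ consist of those $F\in C(V)$ with the following property. For every $\varepsilon>0$ there are $\delta>0$ and finitely many $c_j\in\mathbb R$, $v_j\in X$ such that
$$\Big|F(u)-\sum_jc_jG(s_j)\Big|<\varepsilon\quad\text{whenever }u\in V,\ s_j\ge0,\ |s_j-\phi_{v_j}(u)|<\delta. \tag{2}$$
This is a closed linear subspace of $C(V)$.

**Lemma 2.4** *Let $G$ be admissible, $V$ compact and $\phi\in\mathcal M(X)$. If $\phi+b$ is attainable on $V$ for all $b\ge0$, then $G_\rho\circ\phi\in Y(G,V)$. In (2) one can require $\sum|c_j|\le\|\rho\|_1$.*

**Proof** Let $\operatorname{supp}\rho\subset(0,A)$, $h=A/J$ and $\delta=h/4$. For $0\le j<J$ put $c_j=\int_{jh}^{(j+1)h}\rho$, and choose $v_j$ with $|\phi_{v_j}-\phi-(j+\frac12)h|<\delta$ on $V$. Then $s_j$ lies in $I_j=\phi(u)+[jh,(j+1)h]$, so the error in (2) is at most
$$\|\rho\|_\infty\sum_j h\operatorname{osc}(G,I_j).$$
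The $I_j$ belong to a partition of $[0,A+\max_V\phi]$ of mesh at most $h$. By Darboux's criterion the bound tends to zero as $J\to\infty$, uniformly in $u$. □

**Lemma 2.5** *Let $\mu$ be a measure, $\phi\ge0$ a Borel function, $\psi_1,\dots,\psi_k$ bounded Borel functions, and $\Gamma\in C^\infty[0,\infty)$. Assume that $\phi$ is bounded, or that $\Gamma$ and each of its derivatives are bounded. Suppose that, for some $\delta>0$ and all $t\in[0,\delta]^k$, $b\ge0$,*
$$\phi+\sum t_i\psi_i\ge0,\qquad\int\Gamma\Big(\phi+b+\sum t_i\psi_i\Big)d\mu=0.$$
*Then $H(b)=\int\Gamma(\phi+b)\psi_1\cdots\psi_k\,d\mu$ is a polynomial of degree less than $k$ on $[0,\infty)$.*

**Proof** The boundedness assumptions allow differentiation under the integral. Applying $\partial_{t_1}\cdots\partial_{t_k}$ at $t=0$ gives $H^{(k)}=0$. □

The main point of the next proof is that this degree bound can be made independent of $k$.

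**Lemma 2.6** *Let $V\subset X$ be compact, and suppose every member of $\mathcal M(V)$ is attainable on $V$. If $G$ is admissible and is not a polynomial, then $Y(G,V)=C(V)$.*

**Proof** Otherwise a measure $\mu\ne0$ on $V$ annihilates $Y(G,V)$. Fix $u_0\in\operatorname{supp}|\mu|$ and put $\phi=\phi_{u_0}$. Let $\mathcal P$ be the set of finite products of the functions $\phi_v-\phi$, $v\in V$, including the empty product. If $u\ne u'$, then $\phi_u-\phi_{u'}$ takes opposite nonzero values at $u$ and $u'$. By the Stone–Weierstrass theorem, $\operatorname{span}\mathcal P$ is therefore dense in $C(V)$. Choose $Q\in\mathcal P$ with $\int Q\,d\mu\ne0$, and let $q$ be its number of factors.

For any $\rho$ and any $P\in\mathcal P$, put
$$H_P(b)=\int G_\rho(\phi+b)P\,d\mu,\qquad b\ge0.$$
By Lemmas 2.4 and 2.5, each $H_P$ is a polynomial, and $\deg H_Q<q$. Fubini's theorem gives
$$\int H_P(b+\phi(u))\,Q(u)\,d\mu(u)=\int H_Q(b+\phi(u))\,P(u)\,d\mu(u).$$
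The left side has the same degree in $b$ as $H_P$, because $\int Q\,d\mu\ne0$. The right side has degree less than $q$. Hence
$$\int G_\rho^{(q)}(\phi)P\,d\mu=H_P^{(q)}(0)=0\qquad\text{for every }P\in\mathcal P.$$
Thus the measure $G_\rho^{(q)}(\phi)\mu$ is zero, and its continuous density vanishes at $u_0$. This says that $G_\rho^{(q)}(0)=0$. Since $q$ does not depend on $\rho$, $G$ is a polynomial, a contradiction. □

The last two lemmas are needed only for approximation in the mean. Let $\mathcal L$ be the space of functionals $\ell(u)=\int_K\alpha u$ on $L^p(K)$ with $\alpha$ a simple function.

**Lemma 2.7** *Let $p$ be an even integer and $X=L^p(K)$. There is a continuous function $\omega\ge\frac12\|\cdot\|_p^p-C$ on $X$ such that, for every $\ell\in\mathcal L$, $\omega+\ell+c_\ell\in\mathcal M(X)$ for some real $c_\ell$. For $p=2$ one may take $\omega=\|\cdot\|_2^2$.*

**Proof** Let $\Sigma$ be the convex hull of the curve $\xi(s)=(s,\dots,s^{p-1})$, and let $e$ be the last coordinate vector. The curve lies in no affine hyperplane, so $\Sigma$ has an interior point $z$. Take $z=0$ if $p=2$.

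Let $a\ne0$. Let $s$ tend to infinity with the sign of $a$, and put $t=a/s^{p-1}$. Then $t\downarrow0$ and $(z+ae-t\xi(s))/(1-t)\to z$. This point eventually lies in $\Sigma$, so $z+ae\in\Sigma$.

Thus the $(p-1)$-st moment of a finitely supported probability on $\mathbb R$ can be chosen freely while the lower moments stay fixed. By the binomial theorem, there is a monic polynomial $\Phi$ of degree $p$ such that, for each real $a$, some finitely supported probability $\pi_a$ satisfies
$$\int(x-s)^p\,d\pi_a(s)=\Phi(x)+ax+c(a).$$
For $p=2$ take $\Phi(x)=x^2$. Put $\omega(u)=\int_K\Phi(u)$. If $\alpha=\sum a_j1_{A_j}$, where the $A_j$ partition $K$, average $\|u-\sum s_j1_{A_j}\|_p^p$ over the product of the measures $\pi_{a_j}$. The result is $\omega+\ell+c_\ell$. □

The following lemma belongs to the spectral theory on a half-line developed by Nyman and Gurarii; see [18]. We prove it in the form we need.

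**Lemma 2.8** *Let $\mathcal N$ be a family of measures on $[0,\infty)$ whose transforms $\hat\nu(z)=\int e^{zs}d\nu(s)$ have no common zero in $\{\operatorname{Re}z\le0\}\setminus\{0\}$. Let $\Gamma$ be bounded and uniformly continuous on $[0,\infty)$, and suppose*
$$\int\Gamma(b+s)\,d\nu(s)=0\qquad(b\ge0,\ \nu\in\mathcal N). \tag{3}$$
*Then $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1$ has compact support in $[0,\infty)$, $\Gamma_0$ is entire, and $\Gamma_0(w^2)$ has exponential type.*

**Proof** We may assume $\|\Gamma\|_\infty=1$. Let $E$ be the complex Banach space of bounded uniformly continuous solutions of (3). The left shifts $U_s$ form a strongly continuous contraction semigroup on $E$. Let $D$ be its generator. For $f$ in the domain of $D$, $\nu\in\mathcal N$ and $\operatorname{Re}z\le0$,
$$\hat\nu(z)f=\int(e^{zs}f-U_sf)\,d\nu(s),\qquad e^{zs}f-U_sf=\int_0^se^{z(s-t)}U_t(z-D)f\,dt. \tag{4}$$
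The spectrum of $D$ lies in $\operatorname{Re}z\le0$. By (4) and dominated convergence, every approximate eigenvalue is a common zero of the $\hat\nu$. Every boundary point of the spectrum is an approximate eigenvalue [20, Proposition IV.1.10]. Since $\mathbb C\setminus\{0\}$ is connected, the spectrum is contained in $\{0\}$.

Hence $\Psi(z)=((z-D)^{-1}\Gamma)(0)$ is holomorphic for $z\ne0$. For $\operatorname{Re}z>0$ it is the Laplace transform of $\Gamma$. Fix a nonzero $\nu\in\mathcal N$ and normalize its total variation to be $1$. Put $W=-\log|\hat\nu|\ge0$ on $\Pi=\{\operatorname{Re}z<0\}$, and $W=0$ elsewhere. The Laplace formula and (4) give
$$\log|\Psi(z)|\le W(z)-\log|\operatorname{Re}z|\qquad(\operatorname{Re}z\ne0). \tag{5}$$

We estimate the area means of $W$, which is superharmonic on $\Pi$. For $R>0$, let $A_R$ be the minimum of $W(R\zeta)$ on $|\zeta+2|\le1$, attained at $\zeta_R$. The minimum principle outside this disc gives
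$$W(R\zeta)\ge A_R\min\Big\{1,\frac1{\log5}\log\Big|\frac{\zeta-2}{\zeta+2}\Big|\Big\}\qquad(\zeta\in\Pi).$$
Take $\zeta=-x_0/R$, where $x_0>0$ is fixed with $\hat\nu(-x_0)\ne0$. This yields $A_R\le C(R+1/R)$.

The map $\zeta\mapsto(\zeta-\zeta_R)/(\zeta+\bar\zeta_R)$ takes $\Pi$ onto the unit disc, and its derivative has modulus at least $2/25$ on $\Pi\cap\{|\zeta|<2\}$. The area mean inequality on the unit disc therefore gives
$$\int_{|\zeta|<2}W(R\zeta)\,dA(\zeta)\le C(R+1/R).$$
Average (5) over the disc with centre $z$ and radius $|z|/2$. Since $\log|\Psi|$ is subharmonic there,
$$|\Psi(z)|\le\exp\big(C(|z|+1/|z|)\big)\qquad(z\ne0).$$

Write the Laurent expansion as $\Psi(z)=\Psi_1(z)+\sum_{k\ge0}a_kz^{-k-1}$. Then $\Psi_1$ is entire of exponential type. Cauchy's estimate on $|z|=1/(k+1)$ gives $|a_k|\le B^{k+1}/k!$ for some $B$. So $\Gamma_0(t)=\sum a_kt^k/k!$ is entire, and $|\Gamma_0(t)|\le Be^{2\sqrt{B|t|}}$.

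The function $e^{-t}(\Gamma-\Gamma_0)(t)1_{t\ge0}$ lies in $L^1\cap L^2$ and has Fourier transform $\Psi_1(1+i\xi)$. By the Paley–Wiener theorem it has compact support. □

## 3. Main results and proofs

**Theorem 3.1** *Let $g$ be admissible, let $\lambda>0$, and let $Z$ be dense in $L^p(K)$. The following are equivalent.*

*1) $g(t)$ is not a polynomial in $t^p$.*

*2) For every compact $V\subset L^p(K)$, $F\in C(V)$ and $\varepsilon>0$, there are finitely many $c_i\in\mathbb R$ and $v_i\in Z$ such that*
$$\Big|F(u)-\sum_ic_i\,g(\lambda\|u-v_i\|_p)\Big|<\varepsilon\qquad(u\in V).$$

*If 1) fails, then 2) fails even when each neuron has its own width and an arbitrary centre.*

**Proof** Assume 1), and put $G(t)=g(\lambda t^{1/p})$. Lemmas 2.3 and 2.6 give $Y(G,V)=C(V)$. The tolerance $\delta$ in (2) lets us move the centres into $Z$. This proves 2).

Conversely, let $g$ be a polynomial of degree at most $q$ in $t^p$. Choose disjoint sets $A_0,\dots,A_q\subset K$ of positive measure. For $a\in\{0,1\}^{q+1}$ put $u_a=\sum a_j1_{A_j}$ and $F(u_a)=(-1)^{a_0+\dots+a_q}$. For every $v$, $\|u_a-v\|_p^p$ is an affine function of $a$. Every network $N$ is thus a polynomial of degree at most $q$ in $a$, and so $\sum_aF(u_a)N(u_a)=0$. Its uniform error on $\{u_a\}$ is at least $1$. □

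Call a bounded function $g$ *$p$-exceptional* if either $p\ne2$ and $g$ is constant, or $p=2$ and $g$ is the restriction of an even entire function of exponential type.

**Theorem 3.2** *Let $g$ be bounded and admissible, $\lambda>0$, $1\le r<\infty$ and $X=L^p(K)$. The following are equivalent.*

*1) $g$ is not $p$-exceptional.*

*2) The only measure $\mu$ on $X$ with $\int g(\lambda\|u-v\|_p)\,d\mu(u)=0$ for all $v\in X$ is $\mu=0$.*

*3) For every Borel probability $\mathsf P$ on $X$, the functions $g(\lambda\|\cdot-v\|_p)$, $v\in X$, span a dense subspace of $L^r(\mathsf P)$.*

**Proof** Statements 2) and 3) are equivalent by duality. An annihilator $h\in L^{r'}(\mathsf P)$ gives the measure $\mu=h\mathsf P$, and a nonzero $\mu$ has a bounded density with respect to $\mathsf P=|\mu|/\|\mu\|$.

Constants clearly violate 2). Suppose $p=2$ and $g$ is even and entire, with $|g(w)|\le Ce^{\tau|w|}$. Fix a unit vector $e\in X$. For each $v$ there are $a\in\mathbb R$ and $b\ge0$ with
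$$g(\lambda\|xe-v\|_2)=g\big(\lambda\sqrt{(x-a)^2+b}\big).$$
The right side is entire in $x$, of type at most $\lambda\tau$, and bounded on $\mathbb R$. Its Fourier transform is therefore supported in $[-\lambda\tau,\lambda\tau]$. Take a real Schwartz function $h\ne0$ whose Fourier transform vanishes near this interval. The image of $h(x)\,dx$ under $x\mapsto xe$ violates 2). Thus 2) implies 1).

Now let $\mu\ne0$ violate 2). We prove that $g$ is $p$-exceptional. Put $G(t)=g(\lambda t^{1/p})$, $\mathcal M=\mathcal M(X)$ and $\Gamma=G_\rho$, with $\rho$ arbitrary. Let $\phi\in\mathcal M$. By Lemmas 2.3 and 2.4, $\Gamma\circ\phi$ is approximated uniformly on any compact set by networks bounded on all of $X$ by $\|\rho\|_1\sup|g|$. Since $|\mu|$ is tight,
$$\int\Gamma(\phi)\,d\mu=0\qquad(\phi\in\mathcal M). \tag{6}$$
Fix $u_0\in\operatorname{supp}|\mu|$ and write $\phi_0=\phi_{u_0}$.

**Case 1: $p$ is not an even integer.** Choose an integer $n>p$ and put
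$$\kappa(x)=2^{1-n}\sum_{j=0}^n(-1)^j\binom nj|x-j|^p.$$
This function is continuous and is $O(|x|^{p-n})$ at infinity. It is not identically zero, since it is not $C^\infty$ at $0$. For measurable $A\subset K$ and real $a$, define
$$\psi_{A,a}(u)=\int_A\kappa(u(x)-a)\,dx=2^{1-n}\sum_{j=0}^n(-1)^j\binom nj\|u-(a+j)1_A\|_p^p.$$
The first expression shows that $\psi_{A,a}$ is bounded. The second shows that it is a difference of two members of $\mathcal M$.

These functions separate points. Indeed, suppose they all agree at $u$ and $u'$. Then, for almost every $x$, $\kappa(u(x)-a)=\kappa(u'(x)-a)$ for all rational $a$, and hence for all real $a$. Since $\kappa$ has no nonzero period, $u=u'$.

Take $k\ge1$ of these functions, $\psi_i=\phi_i^+-\phi_i^-$ with $\phi_i^\pm\in\mathcal M$. For $0<s<1$ put
$$\phi^{[s]}=(1-s)\phi_0+\frac sk\sum_i\phi_i^-.$$
Then $\phi^{[s]}+\sum t_i\psi_i\in\mathcal M$ for $t\in[0,s/k]^k$. By (6) and Lemma 2.5, $\int\Gamma(\phi^{[s]}+b)\psi_1\cdots\psi_k\,d\mu$ is a polynomial in $b\ge0$. It is bounded, hence constant. Differentiating at $b=0$ and letting $s\to0$, we obtain
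$$\int\Gamma'(\phi_0)\psi_1\cdots\psi_k\,d\mu=0.$$
By (6) this also holds for $k=0$. Lemma 2.1 gives $\Gamma'(\phi_0)\mu=0$, so $\Gamma'(0)=0$. As $\rho$ was arbitrary, $g$ is constant.

**Case 2: $p$ is an even integer.** Let $\omega$ be as in Lemma 2.7.

*Step 1.* Let $\mathcal N$ be the family of images of $\mu$ under the maps $\phi\in\mathcal M$. Suppose their transforms have a common zero $z\ne0$ with $\operatorname{Re}z\le0$. By Lemma 2.7, for each $\ell\in\mathcal L$,
$$\int e^{z\omega+w\ell}\,d\mu=0\qquad(w\in z\mathbb R).$$
If $\operatorname{Re}z=0$, this line contains $i$. If $\operatorname{Re}z<0$, the lower bound for $\omega$ makes the integral an entire function of $w$, so again it vanishes at $i$. Apply Lemma 2.1 to the span of the functions $\cos\ell$ and $\sin\ell$. It gives $e^{z\omega}\mu=0$, a contradiction.

Lemma 2.8 therefore applies. We have $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_1$ is smooth and vanishes on some $[a,\infty)$, $a>0$. The even entire function $f(w)=\Gamma_0(w^2)$ has exponential type and is bounded on $\mathbb R$.

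Put $\Lambda(y)=\sup_{x\in\mathbb R}|f(x+iy)|$. By the Phragmén–Lindelöf theorem, $\Lambda(y)\le\Lambda(0)e^{C|y|}$. If $f\not\equiv0$, then $\log\Lambda$ is even, and it is convex by the three lines theorem. Let $\tau\in[0,\infty)$ be its limiting slope at $+\infty$. If $f\equiv0$, put $\tau=0$.

Adding $\beta\ge0$ to $\zeta$ does not increase $2(\operatorname{Im}\sqrt\zeta)^2=|\zeta|-\operatorname{Re}\zeta$. Since $\Lambda$ is nondecreasing on $[0,\infty)$,
$$|\Gamma_0(w^2+\beta)|\le\Lambda(\operatorname{Im}w)\qquad(w\in\mathbb C,\ \beta\ge0). \tag{7}$$

*Step 2.* We show that $\Gamma_1=0$. For $\phi\in\mathcal M$, the function $b\mapsto\int\Gamma_0(\phi+b)\,d\mu$ is entire by (7), and it vanishes for $b\ge a$ by (6). Hence
$$\int\Gamma_0(\phi+b)\,d\mu=0\qquad(\phi\in\mathcal M,\ b\in\mathbb C), \tag{8}$$
and $\Gamma_1$ also satisfies (6).

Let $\psi_i=\phi_{v_i}-\phi_0$ with $v_1,\dots,v_k\in X$. If $t_i\ge0$, $\sum t_i\le\frac12$ and $b\ge0$, then $\Gamma_1(\phi_0+b+\sum t_i\psi_i)$ vanishes outside the ball $B=\{\phi_0\le2a\}$. The $\psi_i$ are bounded on $B$. By Lemma 2.5, $\int_B\Gamma_1(\phi_0+b)\psi_1\cdots\psi_k\,d\mu$ is a polynomial in $b$. It vanishes for $b\ge a$, so it is zero. The functions $\phi_v-\phi_0$ separate points, so Lemma 2.1 gives $\Gamma_1(\phi_0+b)\mu=0$. Evaluating the density at $u_0$ gives $\Gamma_1(b)=0$ for all $b\ge0$.

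*Step 3.* Suppose $\tau>0$. We claim that
$$\int e^{-i\tau\ell}\,d\mu=0\quad\text{whenever }\ell\in\mathcal L\text{ and }\omega-\ell^2\text{ is bounded below}. \tag{9}$$
Choose $c$ so that $\beta=\omega-\ell^2+c\ge0$. For real $w$, the function
$$(w+\ell)^2+\beta=\omega+2w\ell+w^2+c$$
differs by a constant from a member of $\mathcal M$. By (8),
$$\int\Gamma_0\big((w+\ell)^2+\beta\big)\,d\mu=0. \tag{10}$$
By (7) the left side is entire, so (10) holds for all complex $w$.

Choose $w_n$ with $\operatorname{Im}w_n=n$ and $|f(w_n)|\ge\Lambda(n)/2$, and put $f_n(w)=f(w_n+w)/\Lambda(n)$. By convexity, $\Lambda(n+y)/\Lambda(n)\le e^{\tau|y|}$ and $\Lambda(n+y)/\Lambda(n)\to e^{\tau y}$ for real $y$. A subsequence of $f_n$ therefore converges locally uniformly to an entire function $f_\infty$ with
$$|f_\infty(w)|\le e^{\tau\operatorname{Im}w},\qquad |f_\infty(0)|\ge\tfrac12.$$
By Liouville's theorem, $f_\infty(w)=c_0e^{-i\tau w}$ with $c_0\ne0$.

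For fixed $u$, one square root of $(w_n+\ell(u))^2+\beta(u)$ equals $w_n+\ell(u)+o(1)$. So, along the subsequence,
$$\Lambda(n)^{-1}\Gamma_0\big((w_n+\ell(u))^2+\beta(u)\big)\to c_0e^{-i\tau\ell(u)}.$$
The left side is bounded by $1$, by (7). Dominated convergence in (10) proves (9).

*Step 4.* By Lemma 2.1 there is $\ell_0\in\mathcal L$, independent of $\rho$, with $\int e^{-i\ell_0}d\mu\ne0$.

If $p\ge4$, then $\omega-\ell^2$ is bounded below for every $\ell$, so (9) forces $\tau=0$. Then $f$ is bounded, hence constant. Thus every $G_\rho$ is constant, and so is $g$.

If $p=2$, then (9) applies whenever $\|\ell\|\le1$, so $\tau\le\|\ell_0\|$. Thus $G_\rho(t^2)$ extends to an even entire function bounded by
$$\|\rho\|_1\,\sup|g|\;e^{\|\ell_0\|\,|\operatorname{Im}w|}.$$
Take $\rho_n\ge0$ with integral $1$ and support in $(0,1/n)$. Then $G_{\rho_n}(t^2)\to g(\lambda t)$ for almost every $t>0$. By Montel's theorem, $g$ agrees almost everywhere, and hence everywhere, with an even entire function of exponential type. □

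We now turn to operators. Let $K_1\subset\mathbb R^{d_1}$ and $K_2\subset\mathbb R^{d_2}$ be compact sets of positive measure, and let $1\le p_1,p_2,r<\infty$. As in [3], inputs are sampled through the local averages
$$u_h(x)=\frac1{m(B(x,h))}\int_{B(x,h)\cap K_1}u(t)\,dt.$$
For a prescribed $\lambda>0$, consider the two classes of finite sums
$$\widetilde T(u)(y)=\sum_{i,k}c_{ik}\,g_1(\lambda|Su-\theta_k|)\,g_2(\eta_i|y-b_i|), \tag{A}$$
$$\widetilde T(u)(y)=\sum_{i,k}c_{ik}\,g_1(\lambda\|u-v_k\|_{p_1})\,g_2(\eta_i|y-b_i|). \tag{B}$$
Here $Su=(u_{1/n}(x_1),\dots,u_{1/n}(x_M))$ for some $n$, $M$ and distinct points $x_j\in K_1$. The other parameters are $c_{ik}\in\mathbb R$, $\theta_k\in\mathbb R^M$, $v_k\in L^{p_1}(K_1)$, $\eta_i>0$ and $b_i\in\mathbb R^{d_2}$.

A class is *uniformly universal* if $\sup_{u\in V}\|T(u)-\widetilde T(u)\|_{p_2}$ can be made arbitrarily small for every compact $V\subset L^{p_1}(K_1)$ and every continuous $T:V\to L^{p_2}(K_2)$.

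It is *universal in the mean* if $\int\|T(u)-\widetilde T(u)\|_{p_2}^r\,d\mathsf P(u)$ can be made arbitrarily small for every Borel probability $\mathsf P$ on $L^{p_1}(K_1)$ and every Borel map $T$ into $L^{p_2}(K_2)$ with $\int\|T\|_{p_2}^r\,d\mathsf P<\infty$.

**Theorem 3.3** *Let $\lambda>0$ be prescribed, let $g_1$ be admissible, and let $g_2(|y|)\in L^{p_2}_{\rm loc}(\mathbb R^{d_2})$. If $g_2$ is almost everywhere equal to an even polynomial, neither class is universal in either sense. Otherwise the following hold.*

*1) Class (A) is uniformly universal if and only if $g_1$ is not an even polynomial.*

*2) Class (B) is uniformly universal if and only if $g_1(t)$ is not a polynomial in $t^{p_1}$.*

*3) For bounded $g_1$, class (B) is universal in the mean if and only if $g_1$ is not $p_1$-exceptional.*

**Proof** If $g_2$ is almost everywhere an even polynomial, all outputs lie in one finite-dimensional space. A constant operator with value outside that space cannot be approximated. Assume from now on that this is not the case, and write $X=L^{p_1}(K_1)$.

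*Necessity.* If a class approximates $T(u)=F(u)1_{K_2}$, then averaging over $K_2$ gives scalar networks that approximate $F$. Necessity in 2) and 3) therefore follows from Theorems 3.1 and 3.2. For 1), suppose $g_1$ is an even polynomial of degree at most $q$. On the segment $\{s1_{K_1}:0\le s\le1\}$, every scalar network is a polynomial of degree at most $q$ in $s$. Such networks cannot approximate $s^{q+1}$.

*Sufficiency in 3).* Simple functions are dense in $L^r(\mathsf P;L^{p_2}(K_2))$. By Lemma 2.2, $T$ can therefore be approximated by finite sums
$$\sum_iF_i(u)\,g_2(\eta_i|y-b_i|) \tag{11}$$
with $F_i\in L^r(\mathsf P)$. Apply Theorem 3.2 to each $F_i$.

*Sufficiency in 2).* By Lemma 2.2, the compact set $T(V)$ is covered by finitely many small open balls whose centres lie in the span of the functions $g_2(\eta|y-b|)$. A subordinate partition of unity gives a uniform approximation (11) with $F_i\in C(V)$. Apply Theorem 3.1 to each $F_i$.

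*Sufficiency in 1).* We start from the same sum (11), and must approximate the $F_i$ using one common map $S$. Extend each $F_i$ continuously to $X$ by Tietze's theorem. Given $\varepsilon>0$, compactness provides $\delta_0>0$ such that $|F_i(u)-F_i(u')|<\varepsilon$ for all $i$, whenever $u\in V$ and $\|u-u'\|_{p_1}<\delta_0$.

The maps $u\mapsto u_{1/n}$ are contractions of $X$ converging strongly to the identity, so they converge uniformly on $V$. Each is also bounded from $X$ to $C(K_1)$, so $\{u_{1/n}:u\in V\}$ is bounded and equicontinuous for fixed $n$. Hence there are $n$, a Borel partition $A_1,\dots,A_{M-2}$ of $K_1$, and points $x_j\in A_j$ with
$$\Big\|u-\sum_{j\le M-2}u_{1/n}(x_j)1_{A_j}\Big\|_{p_1}<\delta_0\qquad(u\in V).$$
For the moment, let $x_{M-1}=x_M$ be a further, non-isolated point of $K_1$. Such a point exists because $m(K_1)>0$. The continuous functions $f_i(\xi)=F_i(\sum_{j\le M-2}\xi_j1_{A_j})$ on $\mathbb R^M$ satisfy $|F_i(u)-f_i(Su)|<\varepsilon$ on $V$.

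The compact set $S(V)$ lies in the hyperplane $\xi_{M-1}=\xi_M$. Let $e$ be a unit normal to this hyperplane. For $\xi,\theta_k\in S(V)$ and $t_k,b$ as in (1), put $\bar\theta=\sum t_k\theta_k$ and $b'=b+\sum t_k|\theta_k-\bar\theta|^2$. Then
$$\sum_kt_k|\xi-\theta_k|^2+b=|\xi-\bar\theta-\sqrt{b'}\,e|^2.$$
So Lemma 2.6 applies to $S(V)\subset\mathbb R^M$, with $p=2$ and $G(t)=g_1(\lambda\sqrt t)$. It gives coefficients and centres such that
$$\Big|F_i(u)-\sum_kc_{ik}\,g_1(\lambda|Su-\theta_k|)\Big|<2\varepsilon\qquad(u\in V)$$
for every $i$.

Finally, move $x_M$ to a nearby point of $K_1$ distinct from all the others. By equicontinuity and the tolerance in (2), the last inequality persists when the move is small enough. Substituting into (11) proves 1). □

**Remark 3.4** The freedom in the output widths $\eta_i$ cannot be removed in general. If $d_2=1$ and $g_2=\cos$, any finite set of widths produces a finite-dimensional space. On the input side, $g_1=\cos$ with a single width is uniformly universal for every $p_1$. In class (B) it is universal in the mean exactly when $p_1\ne2$.

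**Remark 3.5** With $g=1_{[0,1]}$, Theorem 3.2 shows that two measures on $L^p(K)$, $1\le p<\infty$, coincide if they agree on all closed balls of one fixed radius. The theorem of Preiss and Tišer [21] for general separable Banach spaces uses balls of all radii, and Christensen's theorem [22] for Hilbert spaces uses all small balls.
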